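# Sufficient Forecasting With Independently Drifting Loadings: Near-Minimax Rates and a Sharp Threshold for the Number of Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study forecasting from $p$ predictors, $K$ latent factors and $T$ dates when the loadings never stop changing. The loadings drift or break independently across series, with mean zero and a common autocorrelation $\rho=e^{-\delta/2}$ bounded away from zero. We assume nondegenerate, short-memory, sub-Gaussian factors, independent sub-Gaussian shocks, and a bounded Hölder link in a fixed number $L<K$ of indices. For $K=o(\min\{p,T\})$, we find a sharp threshold at $\delta K=\log(p/K)$. Below it, a forecast that knows neither $K$ nor $\delta$ is asymptotically as accurate as an oracle that observes the factors. Above it, no forecast has this property in the Gaussian model, even with a known link and an arbitrarily long history. For $\delta p\ge1$, structural change contributes $\{K(e^{\delta K}-1)/p\}^{1/2}$ to the minimax excess risk, up to arbitrarily small losses in the exponents.

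**KEYWORDS:** Factor models; Forecasting; Minimax rates; Phase transition; Structural change; Time-varying loadings

## 1. Introduction

Factor-based forecasts compress a large panel into a few series and regress the target on them. Stock and Watson (2002) justified this practice for a linear link, and the sufficient forecasting (SF) of Fan, Xue, and Yao (2017) allows an unknown nonlinear one. Yu, Yao, and Xue (2022) let the number of factors diverge. One of their reasons is that additional factors can absorb structural change, since a model with a break in its loadings can be rewritten as a stable model with more factors (Breitung and Eickmeier 2011). Their theory keeps the loadings constant, however. It does not say how much structural change a forecast can survive, or how this depends on the number of factors.

Existing guarantees require some stability. Bates et al. (2013) proved that principal components tolerate random-walk loadings if the total drift over the sample is small, which corresponds to $\delta T\to0$ here. Mikkelsen, Hillebrand, and Urga (2019) allowed stationary fluctuations around a constant, pervasive loading matrix. Su and Wang (2017) used windows in which the loadings are nearly constant. This recovers the factors up to a time-varying rotation, whose identification was studied by Cheung (2024). Djogbenou (2026) considered the choice of window for forecasting. A window needs many more than $K$ dates to fit the forecasting equation, so the use of locally constant loadings is confined to $\delta K\to0$.

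This article removes the stability requirement when changes are independent across series and share one persistence parameter. The loadings have no constant component, and a fixed fraction of them may be redrawn at every date. All results hold under the independence, tail and nondegeneracy conditions of Section 3.1.

First, we construct a recursive two-pass estimator of the factors. It keeps a single coordinate system over a period in which the loadings may be renewed many times (Theorem 3.1).

Second, we derive a forecast for bounded Hölder links that adapts to $K$ and $\delta$ and needs neither the linearity nor the coverage condition of the SF. For a linear link and known panel parameters, a polynomial-time version is available (Theorem 3.2).

Third, we prove a lower bound in the Gaussian model for every nonconstant Lipschitz link with $L<K$ (Theorem 4.1). When $\delta p\ge1$, the two bounds determine the minimax rate up to arbitrarily small losses in the exponents (Theorem 4.2).

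Fourth, for $L<K=o(\min\{p,T\})$, we locate the boundary of consistent forecasting at $\delta K=\log(p/K)$, including its constant (Corollary 4.1). At a fixed speed of change, a panel of $p$ series can therefore support about $\delta^{-1}\log p$ factors, and in the worst case no more.

Section 2 introduces the model and the estimator. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2. Sufficient Forecasting Under Structural Change

Section 2.1 sets out the model, Section 2.2 describes the estimator, and Section 2.3 relates it to existing methods.

### 2.1. The Model

For $1\le i\le p$ and $t\in\mathbb Z$, let

$$x_{it}=b_{it}'f_t+u_{it},\qquad y_{t+1}=g(\Phi'f_t)+\epsilon_{t+1},\tag{2.1}$$

where $f_t\in\mathbb R^K$, $\Phi'\Phi=I_L$, and $L$ is fixed. The loadings are the stationary solution of

$$b_{it}=\rho_{it}b_{i,t-1}+(1-\rho_{it}^2)^{1/2}\xi_{it},\qquad \rho_{it}\in[0,1],\qquad E\rho_{it}=\rho=e^{-\delta/2},\tag{2.2}$$

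with $E\xi_{it}=0$ and $E\xi_{it}\xi_{it}'=I_K$. Constant $\rho_{it}$ gives autoregressive drift. Bernoulli $\rho_{it}$ gives complete breaks at random, series-specific dates. We call $\delta$ the speed of structural change.

Write $x_t=(x_{1t},\ldots,x_{pt})'$. A forecast $\hat y$ is a function of $x_1,\ldots,x_T$ and $y_2,\ldots,y_T$. Its excess risk is

$$R(\hat y)=E\{\hat y-g(\Phi'f_T)\}^2,$$

and it is consistent if $R(\hat y)\to0$.

### 2.2. Chained Estimation of the Factors

With independent series, the unconditional covariance matrix of $x_t$ is diagonal and has no factor structure. The useful information lies in inner products of nearby cross-sections. Put $\sigma^2=p^{-1}\sum_iEu_{it}^2$ and

$$\widehat G_{tr}=\rho^{-|t-r|}\big(p^{-1}x_t'x_r-\sigma^2\,1\{t=r\}\big).\tag{2.3}$$

Since $Eb_{it}b_{ir}'=\rho^{|t-r|}I_K$, the mean of $\widehat G_{tr}$ given the factors is $G_{tr}=f_t'f_r$. The noise grows exponentially with $|t-r|$, so only a band of $G$ can be estimated.

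Choose a window length $\ell>K$ and a step $s\le\ell$. Let $A_j=\{js-\ell+1,\ldots,js\}$, and let $F_j$ be the $\ell\times K$ matrix with rows $f_t'$, $t\in A_j$. If $F_j$ has rank $K$, then

$$F_{j+1}=G_{A_{j+1},A_j}\,(G_{A_j,A_j})^{+}F_j,$$

where $+$ denotes the Moore–Penrose inverse. Algorithm 1 is the sample version of this identity.

**Algorithm 1 (Chained factor estimation).** *Input:* $K,\delta,\sigma^2,\ell,s$ and a number of steps $N$.

1. Let $(\lambda_k,v_k)_{k\le K}$ be the leading eigenpairs of $S_j=\widehat G_{A_j,A_j}$. Set $S_j^-=\sum_{k\le K}\lambda_k^{-1}v_kv_k'$, or $S_j^-=0$ if $\lambda_K\le0$.
2. Let $Z_0$ be $\sqrt\ell$ times the matrix of the $K$ leading eigenvectors of $S_0$.
3. For $0\le j<N$, set $Z_{j+1}=\widehat G_{A_{j+1},A_j}S_j^-Z_j$.
4. For $js<t\le(j+1)s$, let $\hat f_t'$ be the row of $Z_{j+1}$ indexed by $t$.

The estimate $\hat f_t$ uses no predictor later than date $t$.

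### 2.3. Connections to Fama–MacBeth Regression and Matrix Completion

Let $\widetilde X_j$ have columns $\rho^{-(js-r)}x_r$, $r\in A_j$. Then step 4 reads

$$\widehat B_j=\widetilde X_jS_j^-Z_j,\qquad \hat f_t=\rho^{-(t-js)}p^{-1}\widehat B_j'x_t .$$

When $S_j=F_jF_j'$ and $Z_j=F_j$, the first formula is a time-series regression on the factors. The second is a cross-sectional pass. Each step thus resembles the procedure of Fama and MacBeth (1973), corrected for the age of the estimated loadings.

Recovering a low-rank positive semidefinite matrix from overlapping blocks or a band is a known idea (Bishop and Yu 2014; Descary and Panaretos 2019). The additional tasks here are to work with a band barely wider than a diverging rank, and to show that errors accumulate along the chain only as a random walk does.

## 3. Nonparametric Estimation

We state the assumptions, and then treat the factors and the forecast in turn.

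### 3.1. Assumptions

Fix $M\ge1$. A random vector $\zeta$ is $M$-sub-Gaussian if $Ee^{w'\zeta}\le e^{M|w|^2/2}$ for all $w$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

**Assumption 3.1 (Factors).** The process $\{f_t\}$ is strictly stationary. For every unit vector $v$ and every $n$, the vector $(v'f_1,\ldots,v'f_n)$ is $M$-sub-Gaussian and has a density bounded by $M^n$.

**Assumption 3.2 (Loadings and errors).** The variables $\rho_{it},\xi_{it},u_{it},\epsilon_t$ are mutually independent and independent of the factors. Their laws may depend on $i$, subject to (2.2), but not on $t$. Each of $\xi_{it},u_{it},\epsilon_t$ is $M$-sub-Gaussian, and $0<\delta\le M$.

Assumption 3.1 holds, for example, for centered Gaussian factors whose spectral density matrix has eigenvalues bounded above and away from zero. It does not require ellipticity or time reversibility.

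For $\beta\ge1$, let $\mathcal G_\beta$ be the ball of radius $M$ in the Hölder space of order $\beta$ on $\mathbb R^L$. Its members are Lipschitz and bounded by $M$. Our rates are expressed through

$$\omega_a=\frac KT+\frac Kp+\left\{\frac{K(e^{a\delta K}-1)}{p}\right\}^{1/2},\qquad a>0.\tag{3.1}$$

### 3.2. Factor Estimation With Diverging K

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, fix $\nu\in(0,1)$, and put $\omega=\omega_{1+\nu}$. There are $\bar\omega,C>0$, depending only on $(\nu,M)$, such that if $\omega\le\bar\omega$, one can choose $\ell,s,N$ with*

$$\ell+Ns\le T/4,\qquad K\omega^{\nu/2-1}\le Ns\le2K\omega^{\nu/2-1},$$

*for which the following holds. Run Algorithm 1 with the true $K$, and with nonrandom values of $\delta$ and $\sigma^2$ that are each within $T^{-6}$ of the truth. Then there are an event $\mathcal E$ and a $K\times K$ matrix $H$, both determined by the factors and predictors, such that $P(\mathcal E^c)\le C\omega^2$ and, for every unit vector $\phi$,*

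$$\frac1{Ns}\sum_{t=1}^{Ns}E\big[\{\phi'(H\hat f_t-f_t)\}^2\,1_{\mathcal E}\big]\le C\omega^{1-\nu/2}.\tag{3.2}$$

*On $\mathcal E$, we also have $\|H\|\le1/\omega$ and $\|\sum_{t=1}^{Ns}\hat f_t\hat f_t'\|\le Ns/\omega$.*

The same matrix $H$ serves all $Ns$ dates, and $Ns/K\to\infty$ as $\omega\to0$. This is what allows a $K$-dimensional forecasting direction to be learned.

### 3.3. Estimation of the Forecasting Function

We combine Algorithm 1 with progressive exponential weighting, a standard aggregation method (see Juditsky, Rigollet, and Tsybakov 2008). Let $\mathcal N$ be a smallest $T^{-\beta/(2\beta+L)}$-net of $\mathcal G_\beta$, contained in $\mathcal G_\beta$, for the norm $\sup_ze^{-|z|}|g(z)|$.

**Algorithm 2 (Aggregated SF).** A run consists of $T_1=\lfloor T/2\rfloor$ consecutive dates.

1. A *tuning* consists of integers $\tilde K,\ell,s,N,m\in[1,T]$ with $\tilde K<\ell$, $s\le\ell$ and $\ell+Ns\le T/4$, together with $\tilde\delta,\tilde\sigma^2\in T^{-6}\mathbb Z\cap[0,M]$. It divides the run into epochs of $Ns$ dates and restarts Algorithm 1 in each.
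2. An *expert* consists of a tuning, a link $\tilde g\in\mathcal N$, and one matrix $\Psi$ for each epoch. Each $\Psi$ belongs to a smallest $(1/m)$-net of the Frobenius ball of radius $m\sqrt L$ in $\mathbb R^{\tilde K\times L}$. The expert predicts $\tilde g(\Psi'\hat f_t)$. The prior $\pi$ selects these components successively and uniformly.
3. At each date, average the experts with weights proportional to $\pi\exp\{-\mathrm{SSE}/(4M)\}$, where SSE is the expert's past sum of squared errors in the run.
4. For each $\tau\le T_1$, compute the prediction at date $T$ of the run whose $\tau$th date is $T$. Output the average of these predictions, or zero if no tuning exists.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold and fix $\nu\in(0,1)$.*

*(i) If $g\in\mathcal G_\beta$, then Algorithm 2 satisfies*

$$R(\hat y)\le C\big\{T^{-2\beta/(2\beta+L)}+\omega_{1+\nu}^{\,1-\nu}\big\},\qquad C=C(\nu,M,L,\beta).$$

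*(ii) If $L=1$, $g(z)=cz$ with $|c|\le M$, and $K,\delta,\sigma^2$ are known, then a forecast computable in polynomial time satisfies $R(\hat y)\le C(\nu,M)\,\omega_{1+\nu}^{\,1-\nu}$.*

**Remark 3.1.** Algorithm 2 needs to know only $L$, $\beta$ and $M$. It establishes what is statistically attainable and is not computationally efficient. The forecast in (ii) is a recursive ridge regression on the output of Algorithm 1.

## 4. Lower Bounds and the Sharp Threshold

By the *Gaussian model* we mean the case where the $f_t$ are iid $N(0,I_K)$, $\rho_{it}\equiv\rho$, $\xi_{it}\sim N(0,I_K)$ and $\epsilon_t\sim N(0,1)$. The $u_{it}$ may have any laws allowed by Assumption 3.2, including $u_{it}\equiv0$.

The obstruction is geometric. Take $m\le K-2$ consecutive factor vectors, and rotate all later factors while keeping the span of these $m$ vectors fixed. Every inner product at lag at most $m$ is preserved, so the panel can detect the rotation only through correlations of size at most $\rho^{m+1}$. Yet the rotation changes $\Phi'f_T$.

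**Theorem 4.1.** *Consider the Gaussian model with $K>L$, and allow $\hat y$ to depend on $g$, $\Phi$ and all other parameters.*

*(i) For every nonconstant Lipschitz $g$ and every $\nu\in(0,1)$, there is $c=c(g,\nu,M,L)>0$ such that, for all $T$,*

$$R(\hat y)\ge c\min\left[1,\left\{\frac{K(e^{(1-\nu)\delta K}-1)}{p}\right\}^{1/2}\right].$$

*(ii) If $L=1$, $g(z)=z$, $K=o(p)$ and $\log(p/K)/(\delta K)\to\theta<1$, then $\liminf R(\hat y)\ge1-\theta$.*

In the setting of (ii), the constant forecast has risk one. Thus at most a fraction $\theta$ of the oracle's predictable variance can be captured.

Let $R^*$ be the minimax excess risk, for given $(p,T,K,\delta)$, over $g\in\mathcal G_\beta$, all $\Phi$, and all laws satisfying Assumptions 3.1 and 3.2.

**Theorem 4.2.** *Let $K>L$, $\delta p\ge1$ and $\nu\in(0,1)$. With constants depending only on $(\nu,M,L,\beta)$,*

$$c\min\big\{1,\ T^{-2\beta/(2\beta+L)}+\omega_{1-\nu}\big\}\ \le\ R^*\ \le\ C\big\{T^{-2\beta/(2\beta+L)}+\omega_{1+\nu}^{\,1-\nu}\big\}.$$

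**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold, with $L<K=o(\min\{p,T\})$.*

*(i) If $\limsup\delta K/\log(p/K)<1$, then Algorithm 2 is consistent, uniformly over $g\in\mathcal G_\beta$ and $\Phi$.*

*(ii) If $\liminf\delta K/\log(p/K)>1$, then in the Gaussian model with any fixed nonconstant Lipschitz link, no forecast is consistent.*

**Remark 4.1.** Fix $\rho$, and let $L<K=\{\theta+o(1)\}\delta^{-1}\log p$ with $0\le\theta<1$. If $T$ is so large that its terms are negligible, then $R^*=p^{-(1-\theta)/2+o(1)}$. For the growth rate $K=[1.5\log p]$ in the simulations of Yu, Yao, and Xue (2022), the critical autocorrelation is $\rho=e^{-1/3}\approx0.72$.

**Remark 4.2.** Under the conditions of Theorem 4.2, a forecast that uses only the last $W$ dates has worst-case risk at least $c\min(1,K/W)$. If the loadings are to be roughly constant in the window, so that $\delta W\le1$, this is at least $c\min(1,\delta K)$. For $\delta K\le1$, the last term of (3.1) is of order $K(\delta/p)^{1/2}$, which is smaller by the factor $(\delta p)^{1/2}$.

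## 5. Conclusion

When structural changes are independent across series and share one persistence parameter, factor-based forecasting does not need stable loadings. Under our assumptions and for $L<K=o(\min\{p,T\})$, the worst-case boundary is $\delta K=\log(p/K)$. A larger true number of factors therefore lowers the speed of change that can be tolerated.

The lower bound concerns Gaussian drift, and pure breaks might allow a larger threshold. Factor-specific persistence, correlated idiosyncratic errors and changes common to many series are not covered. Removing the losses in the exponents and making Algorithm 2 efficient also remain open.

## Appendix: Proofs

Constants $c,C$ may change from line to line. The symbol $\circ$ denotes the entrywise product. We use Schur's inequality, $\|Q\circ A\|\le\|A\|$ for any correlation matrix $Q$.

### A.1. Three Lemmas

**Lemma A.1.** *Let $0<\gamma<1$, $\ell\ge(1+\gamma)K$ and $F=(f_1,\ldots,f_\ell)'$. If $\chi\ge\chi_0(\gamma,M)$, then all eigenvalues of $F'F/\ell$ lie in $[1/\chi,\chi]$ with probability at least $1-\chi^{-\gamma\ell/10}$.*

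*Proof.* Put $b=\chi^{\gamma/2}$. For unit vectors $w,v$, the variable $w'Fv$ is $M$-sub-Gaussian. Using $1/4$-nets of both spheres,

$$P(\|F\|^2>b\ell)\le9^{\ell+K}e^{-b\ell/(8M)}.$$

Suppose that $\|F\|^2\le b\ell$ and that $|Fv|^2<\ell/\chi$ for some unit $v$. Then $|Fv_0|\le2(\ell/\chi)^{1/2}$ for some $v_0$ in a fixed $(b\chi)^{-1/2}$-net of the sphere, which has at most $(9b\chi)^{K/2}$ points. By the density bound, each $v_0$ satisfies this with probability at most $(C\chi^{-1/2})^\ell$. The union bound is

$$C^\ell\chi^{\{(1+\gamma/2)K-\ell\}/2}\le(C\chi^{-\gamma/8})^\ell.$$

Adding the two probabilities proves the claim for large $\chi$. ∎

In the next two lemmas, all expectations are conditional on the factors. For a set of dates $J$, write $G_J=G_{J,J}$.

**Lemma A.2.** *If $K\le p$ and $J$ consists of $n$ consecutive dates, then for every $q\ge1$,*

$$\big(E\|\widehat G_J-G_J\|^q\big)^{1/q}\le C(q,M)\,(\|G_J\|+n)\,\rho^{-n}(K/p)^{1/2}\log(ep/K).$$

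*Proof.* Let $X_i=(x_{it})_{t\in J}$ and $D=p^{-1}\sum_i(X_iX_i'-EX_iX_i')$, so that $\widehat G_J-G_J=(\rho^{-|t-r|})\circ D$. Observe that

$$\rho^{-|t-r|}=\rho^{t-r}+\rho^{r-t}-\rho^{|t-r|}.$$

The first two multipliers conjugate $D$ by diagonal matrices with condition number at most $\rho^{-n}$. The third is a correlation matrix. Hence $\|\widehat G_J-G_J\|\le3\rho^{-n}\|D\|$.

Given the $\rho_{it}$, each loading is a combination of the $\xi_{it}$ whose squared weights sum to one, so it is $M$-sub-Gaussian. Now condition only on the $\rho_{it}$ with $t\in J$. Then $X_i=\Gamma_i\zeta_i$, where the $M$-sub-Gaussian vector $\zeta_i$ stacks the loading just before $J$ and the $\xi_{it},u_{it}$ for $t\in J$. Moreover, $\Gamma_i\Gamma_i'=Q_i\circ G_J+I$ for a correlation matrix $Q_i$. This matrix has norm at most $\|G_J\|+1$ and trace at most $K\|G_J\|+n$.

The inequality of Hsu, Kakade, and Zhang (2012) implies that, for $M$-sub-Gaussian $\zeta$,

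$$P\big\{|\Gamma\zeta|^2>M(2\operatorname{tr}\Gamma\Gamma'+3\|\Gamma\Gamma'\|x)\big\}\le e^{-x}.$$

Divide all $X_i$ by $C(\|G_J\|+n)^{1/2}$ and average over the $\rho_{it}$. We may then assume that each $X_i$ is $1$-sub-Gaussian and that, for unit $z\in\mathbb R^p$ and $x>0$,

$$P\Big(\big|\textstyle\sum_iz_iX_i\big|^2>K+x\Big)\le e^{-x}.\tag{A.1}$$

We next truncate, in the manner of Adamczak et al. (2010). Put $\Lambda=\log(ep/K)$ and fix an integer $k\in[K,p]$. Apply (A.1) on a $1/2$-net of the unit sphere of each of the at most $(ep/k)^k$ coordinate subspaces of dimension $k$. With probability at least $1-e^{-k}$,

$$\sum_{i\in I}(w'X_i)^2\le C_1k\Lambda\quad\text{for all unit }w\text{ and all }|I|=k.$$

Take $\tau=C_2\Lambda$ with $C_2\ge C_1$ large. On this event, fewer than $k$ of the $(w'X_i)^2$ exceed $\tau$, so $p^{-1}\sum_i\{(w'X_i)^2-\tau\}_+\le C_1k\Lambda/p$. Also, $E\{(w'X_i)^2-\tau\}_+\le CK/p$.

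It remains to bound the supremum over $w$ of the absolute centered average of $\min\{(w'X_i)^2,\tau\}$. The map $x\mapsto\min(x^2,\tau)$ is $2\sqrt\tau$-Lipschitz, and $E|X_i|^2\le K+1$. By symmetrization and contraction, the supremum has mean at most $C(\tau K/p)^{1/2}$. By bounded differences, it exceeds its mean by $\tau(k/p)^{1/2}$ with probability at most $e^{-k}$. Therefore

$$P\{\|D\|>C\Lambda(k/p)^{1/2}\}\le2e^{-k},\qquad K\le k\le p.$$

By (A.1), $E\|D\|^{2q}\le CK^{2q}$. The exceptional event for $k=p$ thus contributes at most $CK^qe^{-p/2}\le C(K/p)^{q/2}$ to $E\|D\|^q$. Summing the remaining tail bounds completes the proof. ∎

**Lemma A.3.** *Let $J_k=A_k\cup A_{k+1}$ and $n=\ell+s$. Let $Y_k$ be a vector-valued linear function of $\widehat G_{J_k}-G_{J_k}$ whose coefficients depend only on the factors. For $j<k$,*

$$|EY_j'Y_k|\le\rho^{\{(k-j)s-n\}_+}\,(E|Y_j|^2\,E|Y_k|^2)^{1/2}.$$

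*Proof.* Each $Y_k$ is a sum of centered contributions from independent series. By the Cauchy–Schwarz inequality, it suffices to treat one series $i$ and the case $(k-j)s>n$. Let $\mathcal H_a$ be the history of that series up to date $a$, including its loadings, and put $\mu=E\rho_{it}^2\le\rho$. For $t\ge r>a$, (2.2) gives

$$E(x_{it}x_{ir}\mid\mathcal H_a)-Ex_{it}x_{ir}=\rho^{t-r}\mu^{r-a}f_t'(b_{ia}b_{ia}'-I)f_r .$$

Let $a_1=ks-\ell$, the date just before $J_k$. The display shows that there is one function $Q$ with $E(Y_k\mid\mathcal H_a)=\mu^{a_1-a}Q(b_{ia})$ for all $a\le a_1$. Taking $a=a_1$ and using stationarity gives $E|Q(b_{ia})|^2\le E|Y_k|^2$. Finally, $Y_j$ is $\mathcal H_a$-measurable for $a=(j+1)s$, and then $a_1-a=(k-j)s-n$. ∎

### A.2. Proof of Theorem 3.1

*Step 1: Tuning.* Put $\gamma=\nu/60$, $\chi=\omega^{-\gamma}$, $W=K\omega^{\nu/2-1}$ and

$$\ell=\big\lceil\max\{(1+\gamma)K,\ 30/\gamma^2,\ \min(1/\delta,W)\}\big\rceil,\qquad s=\lceil\gamma\ell\rceil,\qquad N=\lceil W/s\rceil.$$

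For small $\bar\omega$, we have $W\le Ns\le2W$, $N\le C/\omega$ and $\ell+Ns\le4W\le4T\omega^{\nu/2}\le T/4$. With $n=\ell+s$, define

$$\eta=\rho^{-n}(K/p)^{1/2}\log(ep/K)+\omega^2 .$$

We claim that

$$N\eta^2\le C\chi^2\omega,\qquad N^2\eta^2\le C\chi^3\omega^\nu.\tag{A.2}$$

Let $\alpha=(K/p)e^{(1+\nu)\delta K}$, so that $\alpha\le2\omega$. We have $\delta n\le(1+3\gamma)\delta K+C$ and $\log(ep/K)\le(1+2\delta K)\log(e/\alpha)$. Since $3\gamma\le\nu/2$, it follows that

$$(\eta-\omega^2)^2\le C\alpha\log^2(e/\alpha)\le C\alpha^{1-\gamma}.$$

If $1/\delta\ge W$, then $N\le C$. Otherwise $N\le C\omega^{\nu/2-1}\min(1,\delta K)$, while

$$\min(1,\delta K)\,\alpha\le2(1-e^{-(1+\nu)\delta K})\,\alpha\le2\omega^2.$$

In both cases, $N\alpha\le C\omega$ and $N^2\alpha\le C\omega^\nu$. Together with $N^\gamma\le C\chi$, this proves (A.2).

In the second case $\delta s\ge\gamma$, and in both cases $n/s\le C$. Hence, in both cases,

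$$\sum_{h=0}^{N}\rho^{(hs-n)_+}\le C.\tag{A.3}$$

*Step 2: The event.* Let $\mathcal F$ be the event that the eigenvalues of $F_j'F_j/\ell$ lie in $[1/\chi,\chi]$ for $0\le j\le N$. Lemma A.1 gives $P(\mathcal F^c)\le(N+1)\omega^3$.

Let $D_j=(\widehat G_{J_j}-G_{J_j})/\ell$, computed with the true $\delta$ and $\sigma^2$. On $\mathcal F$, Lemma A.2 bounds the conditional $L^q$ norm of $\|D_j\|$ by $C_q\chi\eta$. Define

$$\mathcal E=\mathcal F\cap\{\|D_j\|\le\chi^2\eta\text{ for all }j<N\}.$$

Markov's inequality with $q=3/\gamma$ yields $P(\mathcal E^c)\le C\omega^2$.

By (A.2), $\chi^3\eta$ is as small as we wish when $\bar\omega$ is small. On $\mathcal E$, the entries of $\widehat G_{J_j}$ are therefore at most $3\chi\ell$ in absolute value. Using the approximate $\delta$ and $\sigma^2$ then adds to $D_j$ a matrix of norm at most $C\chi n^2T^{-6}\le C\chi\omega^4\le C\chi\eta^2$.

*Step 3: One step of the chain.* Work on $\mathcal E$. Consider the circle with diameter $[1/(2\chi),2\chi]$. It lies at distance at least $1/(2\chi)$ from zero and from the spectrum of $F_jF_j'/\ell$, and it encloses exactly the $K$ leading eigenvalues of $S_j/\ell$. Thus

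$$\ell S_j^-=\frac1{2\pi\mathrm i}\oint z^{-1}(zI-S_j/\ell)^{-1}\,dz .$$

Put $\Delta_j=\widehat G_{A_{j+1},A_j}S_j^--F_{j+1}F_j^+$. Two applications of the resolvent identity give

$$\Delta_j=\mathcal L_j(D_j)+\mathcal R_j,\qquad\|\mathcal L_j(D)\|\le C\chi^5\|D\|,\qquad\|\mathcal R_j\|\le C\chi^{10}\eta^2.\tag{A.4}$$

Here $\mathcal L_j$ is a linear map that depends only on the factors, and $\mathcal R_j$ includes the effect of the approximate $\delta$ and $\sigma^2$. In particular, $\|\Delta_j\|\le C\chi^7\eta$.

*Step 4: Accumulation.* Set $H=F_0'Z_0/\ell$, so that $\|H\|\le\chi^{1/2}$ on $\mathcal E$. Let $e_0=0$ and $e_j=Z_jH'\phi-F_j\phi$ for $j\ge1$. Because $S_0^-Z_0Z_0'/\ell=S_0^-$, the recursion

$$e_{j+1}=F_{j+1}F_j^+e_j+\Delta_j(F_j\phi+e_j)$$

holds for $j=0$ as well as for $j\ge1$. Consequently,

$$e_j=\sum_{k<j}\Pi_{jk}\Delta_k(F_k\phi+e_k),\tag{A.5}$$

where $\Pi_{j,j-1}=I$ and $\Pi_{jk}=F_jF_{k+1}^+$ otherwise. In either case, $\|\Pi_{jk}\|\le\chi$.

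Condition on factors in $\mathcal F$, and put $d_j^2=\ell^{-1}E(|e_j|^21_{\mathcal E})$, which is finite. The vectors $Y_k=\ell^{-1/2}\Pi_{jk}\mathcal L_k(D_k)F_k\phi$ are defined whether or not $\mathcal E$ occurs, and $E|Y_k|^2\le C\chi^{15}\eta^2$. Lemma A.3 and (A.3) give $E|\sum_{k<j}Y_k|^2\le C\chi^{15}N\eta^2$. By (A.4) and (A.5),

$$d_j\le C\chi^{12}\Big(\sqrt N\,\eta+N\eta^2+N\eta\max_kd_k\Big).$$

For small $\bar\omega$, (A.2) gives $C\chi^{12}N\eta\le1/2$. Hence

$$\max_jd_j^2\le C\chi^{24}N\eta^2\le C\chi^{26}\omega\le C\omega^{1-\nu/2}.$$

The errors in (3.2) are the last $s$ coordinates of $e_1,\ldots,e_N$, and $\ell/s\le1/\gamma$. This proves (3.2).

Finally, $Z_j=F_jF_0^+Z_0+\sum_{k<j}\Pi_{jk}\Delta_kZ_k$ for $j\ge1$. The same absorption argument gives $\max_j\|Z_j\|\le2\chi\sqrt\ell$ on $\mathcal E$. Thus $\|\sum_t\hat f_t\hat f_t'\|\le4\chi^2N\ell\le Ns/\omega$. ∎

### A.3. Proof of Theorem 3.2

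We may assume that $\omega=\omega_{1+\nu}\le\bar\omega$. Otherwise (i) follows from boundedness, and (ii) holds for $\hat y=0$. Write $\mu_t=g(\Phi'f_t)$.

*Part (i).* Consider one run and condition on all factors and predictors. The prediction $h_t(a)$ of each expert $a$ is then nonrandom. Put $r_t(a)=h_t(a)-\mu_t$, $\lambda=1/(4M)$ and

$$U_t=\sum_a\pi(a)\exp\Big[-\lambda\sum_{k\le t}\{r_k(a)^2-2\epsilon_{k+1}r_k(a)\}\Big].$$

The weights at date $t$ are proportional to the terms of $U_{t-1}$. For $|r|\le2M$,

$$Ee^{-\lambda(r^2-2\epsilon_{t+1}r)}\le e^{-\lambda r^2/2}\le1-cr^2.$$

By Jensen's inequality, the aggregated prediction $\hat\mu_t$ satisfies $E\log(U_t/U_{t-1})\le-cE(\hat\mu_t-\mu_t)^2$. Also, $E\log U_{T_1}\ge\log\pi(a)-\lambda\sum_tr_t(a)^2$. Hence, for every $a$,

$$\sum_{t\le T_1}E(\hat\mu_t-\mu_t)^2\le C\Big\{\sum_{t\le T_1}r_t(a)^2+\log\frac1{\pi(a)}\Big\}.\tag{A.6}$$

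Because of the conditioning, $a$ may be chosen as a function of the factors and predictors. Use the tuning of Theorem 3.1, the nearest grid values of $\delta$ and $\sigma^2$, and $m=\lceil1/\omega\rceil$. Let $\tilde g\in\mathcal N$ be nearest to $g$. In each epoch where $\mathcal E$ occurs, choose $\Psi$ within $1/m$ of $H'\Phi$. In the other epochs, choose it arbitrarily. With $\zeta=T^{-\beta/(2\beta+L)}$,

$$|r_t(a)|\le C|(\Psi-H'\Phi)'\hat f_t|+C|\Phi'(H\hat f_t-f_t)|+\zeta e^{|\Phi'f_t|}.$$

Use this on $\mathcal E$, and $|r_t(a)|\le2M$ off $\mathcal E$. Since $Ee^{2|\Phi'f_t|}\le C$, Theorem 3.1 bounds the expected sum of $r_t(a)^2$ over an epoch by $CNs(\omega^{1-\nu/2}+\zeta^2)$. The bound also covers an incomplete last epoch, and there are at most $2T_1/(Ns)$ epochs.

On a unit cube, the uniform entropy of a Hölder ball at scale $x$ is at most $Cx^{-L/\beta}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Use the scale $\zeta e^{r}/2$ on a cube at distance $r$ from the origin and sum over the cubes. This gives $\log|\mathcal N|\le C\zeta^{-L/\beta}=CT\zeta^2$. Each net of matrices has at most $(3\sqrt L\,m^2)^{KL}$ points. Therefore

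$$\frac1{T_1}\log\frac1{\pi(a)}\le C\Big\{\frac{\log T}T+\zeta^2+\frac K{Ns}\log\frac1\omega\Big\}\le C(\zeta^2+\omega^{1-\nu}).$$

By convexity and stationarity, $R(\hat y)\le T_1^{-1}\sum_tE(\hat\mu_t-\mu_t)^2$. Now (A.6) proves (i).

*Part (ii).* Use a single epoch. Clip the targets to $[-Y,Y]$, where $Y=\log(1/\omega)$, and call them $\tilde y_{t+1}$. Their means $\tilde\mu_t$ given the factors satisfy $E(\tilde\mu_t-\mu_t)^2\le Ce^{-cY^2}\le C\omega$. Consider the recursive ridge forecast of Vovk (2001) and Azoury and Warmuth (2001),

$$\hat\mu_t=\hat f_t'\Big(aI+\sum_{r\le t}\hat f_r\hat f_r'\Big)^{-1}\sum_{r<t}\hat f_r\tilde y_{r+1}.$$

By Theorem 1 of Vovk (2001), for every data sequence and every $\psi\in\mathbb R^K$,

$$\sum_t(\hat\mu_t-\tilde y_{t+1})^2\le\sum_t(\psi'\hat f_t-\tilde y_{t+1})^2+a|\psi|^2+Y^2\log\det\Big(I+a^{-1}\sum_t\hat f_t\hat f_t'\Big).$$

Clip $\hat\mu_t$ to $[-Y,Y]$, which preserves this inequality. Take $a=K\omega^2$, and let $\psi$ be $H'\Phi$ times the slope of $g$. On $\mathcal E$, the last two terms total at most $CKY^3$.

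Take expectations given the factors and predictors. The conditional variances cancel, so each $\tilde y_{t+1}$ may be replaced by $\tilde\mu_t$. Off $\mathcal E$, use $|\hat\mu_t-\tilde\mu_t|\le2Y$. Theorem 3.1 then bounds the average risk over the epoch by

$$C\{\omega^{1-\nu/2}+KY^3/(Ns)\}\le C\omega^{1-\nu}.$$

Averaging over the $Ns$ starting dates, as in step 4 of Algorithm 2, gives the required forecast. ∎

### A.4. Proof of Theorem 4.1

We use the integration by parts behind the van Trees inequality (Gill and Levit 1995). Spreading a rotation over many sites is the idea behind the theorem of Mermin and Wagner (1966); see Abbe et al. (2018) for its statistical use. Here each rotation also fixes a block of factors, which produces the exponential term.

By density in $L^2$, we may take $\hat y$ to be a smooth, compactly supported function of the data. Additional past data can only help, so we may take $T$ as large as needed. Let $B_t$ have rows $b_{it}'$, and write $f=f_T$ and $\mu=g(\Phi'f)$.

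*Step 1: The rotations.* Since $g$ is Lipschitz and nonconstant, there is a smooth bounded $h:\mathbb R^L\to\mathbb R^L$ with bounded derivative such that $c_g=E\{\nabla g(z)'h(z)\}>0$ for $z\sim N(0,I_L)$. Put

$$Q=I-\Phi\Phi',\qquad v=\Phi h(\Phi'f),\qquad\Omega_0=v(Qf)'-(Qf)v'.$$

Fix $N\ge1$ and $0\le m\le K-2$, and let $d=K-m$. For $1\le j\le N$, set $b_j=T-(j-1)(m+1)$ and $a_j=b_j-(m+1)$. Let $P_j$ project onto the orthogonal complement of $\{f_t:a_j<t<b_j\}$, and define the antisymmetric matrix $\Omega_j=P_j\Omega_0P_j$. Then $E\|\Omega_j\|_F^2\le E\|\Omega_0\|_F^2\le CK$.

The matrix $P=P_j$ is a uniformly distributed projection of rank $d$, independent of $f$. We claim that

$$E(\Omega_j\mid f)=\kappa\Omega_0,\qquad\kappa=\frac{d(d-1)}{K(K-1)}.$$

By linearity and symmetry, it suffices to check this for $e_1e_2'-e_2e_1'$, with $e_1,e_2$ coordinate vectors. Invariance under coordinate sign changes shows that the mean is a multiple of this matrix. The multiple is $E(P_{11}P_{22}-P_{12}^2)=\{(\operatorname{tr}P)^2-\operatorname{tr}P^2\}/\{K(K-1)\}=\kappa$.

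*Step 2: A variation that leaves the data unchanged.* Fix $j$ and drop it from $a_j,b_j,P_j,\Omega_j$. For $a<t<b$, there are scalars $\bar w_t,w_t$ with $E(B_t\mid B_a,B_b)=\bar w_tB_a+w_tB_b$. Define a vector field $V_j$ on the latent variables by

$$\begin{aligned}
&\dot B_t=-w_tB_b\Omega&&(a<t<b),\\
&\dot B_t=-B_t\Omega,\quad\dot f_t=\Omega f_t&&(b\le t\le T),\\
&\dot\epsilon_{t+1}=-\nabla g(\Phi'f_t)'\Phi'\Omega f_t&&(b\le t<T),
\end{aligned}$$

with all other components zero. Since $\Omega f_t=0$ for $a<t<b$, the derivative of every observation along $V_j$ vanishes almost everywhere. Thus $V_j\hat y=0$. On the other hand, $\Phi'\Omega_0f=h(\Phi'f)|Qf|^2$, so $E(V_j\mu)=\kappa(K-L)c_g$.

Condition on the $u_{it}$ and on $\{f_t:a<t<b\}$. The field does not move these variables, and $P$ becomes constant. Let $q$ be the Gaussian density of the remaining latent variables. Each component of $V_j$ is smooth in its own coordinate and grows at most polynomially. Integration by parts gives

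$$\kappa(K-L)c_g=E\{V_j(\mu-\hat y)\}=E\{(\mu-\hat y)\,\Xi_j\},\qquad\Xi_j=-\operatorname{div}V_j-V_j\log q.\tag{A.7}$$

*Step 3: The size of $\Xi_j$.* Split $\Xi_j=\Xi_j^f+\Xi_j^\epsilon+\Xi_j^B$ according to the three independent groups of variables.

For the factors, antisymmetry gives $f_t'\dot f_t=0$, so their density is unchanged. For $b\le t<T$, the divergence in $f_t$ is $\operatorname{tr}\Omega=0$. Only date $T$ remains:

$$\Xi_j^f=-\operatorname{div}_f\{Pv\,(f'QPf)-PQf\,(v'Pf)\}.$$

The Jacobian of $v$ is bounded and has rank at most $L$. The product rule gives $|\Xi_j^f|\le C(|f|+|f|^2+K|\Phi'Pf|)$. Since $E|\Phi'Pf|^2\le L$, we obtain $E(\Xi_j^f)^2\le CK^2$.

For the target errors, $\Xi_j^\epsilon=\sum_{b\le t<T}\epsilon_{t+1}\dot\epsilon_{t+1}$. The terms are orthogonal, and each $f_t$ in the sum is independent of $\Omega$. Hence

$$E(\Xi_j^\epsilon)^2\le C(T-b)\,E\|\Omega\|_F^2\le C(N-1)K^2.$$

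For the loadings, the divergence is zero. Factor their density into four parts:

- The density up to date $a$ is unchanged.
- The density between $a$ and $b$, given $(B_a,B_b)$, depends only on the residuals $B_t-\bar w_tB_a-w_tB_b$, which are unchanged.
- The density after $b$, given $B_b$, is invariant under a common rotation.
- The transition from $B_a$ to $B_b$ has density proportional to $\exp[-\|B_b-\varrho B_a\|_F^2/\{2(1-\varrho^2)\}]$, where $\varrho=\rho^{m+1}$.

Only the last part contributes. Using $\operatorname{tr}(B_t'B_t\Omega)=0$, we find

$$\Xi_j^B=\frac{\varrho}{1-\varrho^2}\operatorname{tr}\{B_a'(B_b-\varrho B_a)\Omega\}.$$

Given the factors, these variables are martingale differences in calendar order, and hence orthogonal over $j$. With $\Theta=e^{\delta(m+1)}-1$,

$$E(\Xi_j^B)^2=\frac{\varrho^2}{1-\varrho^2}\,p\,E\|\Omega_j\|_F^2\le\frac{CKp}{\Theta}.$$

*Step 4: Part (i).* Average (A.7) over $j$ and apply the Cauchy–Schwarz inequality. Since $K-L\ge K/(L+1)$,

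$$R(\hat y)\ge\frac{c\,\kappa^2K^2}{NK^2+Kp/(N\Theta)}.$$

Taking $N=\lceil\{p/(K\Theta)\}^{1/2}\rceil$ gives $R(\hat y)\ge c\kappa^2\min\{1,(K\Theta/p)^{1/2}\}$.

Now choose $d=\max(2,\lceil\nu K\rceil)$. Then $\kappa\ge\nu^2/2$ and $(1-\nu)K\le m+2$. As $\delta\le M$, we have $e^{(1-\nu)\delta K}-1\le(1+e^M)\Theta$. This proves (i).

*Step 5: Part (ii).* The hypotheses force $K\to\infty$. Take $h\equiv1$, $N=1$ and $m=\lfloor\theta_1K\rfloor$, where $\theta<\theta_1<1$. Then $p/(K\Theta)\to0$, so $E(\Xi_1^B)^2=o(K^2)$, and $\Xi_1^\epsilon=0$.

Here $\Omega_0=\Phi f'-f\Phi'$, and direct differentiation gives $\Xi_1^f=(d-1)\Phi'Pf$. Its second moment is $(d-1)^2d/K$. By (A.7),

$$R(\hat y)^{1/2}\ge\frac{d(d-1)/K}{(d-1)(d/K)^{1/2}+o(K)}\longrightarrow(1-\theta_1)^{1/2}.$$

Let $\theta_1\downarrow\theta$. ∎

### A.5. Proofs of Theorem 4.2 and Corollary 4.1

The upper bound is Theorem 3.2(i). For the lower bound, it suffices to obtain each term separately. Theorem 4.1(i) gives the last term of $\omega_{1-\nu}$. When $\delta p\ge1$, that term is at least $(1-\nu)^{1/2}K/p$.

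For the two terms in $T$, reveal the factors in the Gaussian model. The predictors then carry no further information about $(g,\Phi)$, and $R$ is the integrated squared error in a regression with $T-1$ iid observations. The lower bound $cT^{-2\beta/(2\beta+L)}$ for a Hölder ball is due to Stone (1982).

Next take $g(z)=c_0\sin z_1\in\mathcal G_\beta$. For unit vectors $\phi$ and $\psi$,

$$E(\sin\phi'f_T-\sin\psi'f_T)^2=2e^{-1}(\sinh1-\sinh\phi'\psi)\asymp|\phi-\psi|^2.$$

Let the first column of $\Phi$ range over $(\{1-(K-1)a^2\}^{1/2},\pm a,\ldots,\pm a)'$, with $a^2=c/\max(T,K)$. Squared distances between the regression functions are at least $ca^2$ times the Hamming distance. Neighboring laws have Kullback–Leibler divergence at most $CTa^2$, which is small for small $c$. Assouad's lemma gives $R^*\ge cKa^2\ge c\min(1,K/T)$. This proves Theorem 4.2.

For the corollary, note that $\log(p/K)\to\infty$ and $T\to\infty$. In case (i), $\omega_{1+\nu}\to0$ for small $\nu$, and Theorem 3.2(i) applies. In case (ii), $K(e^{(1-\nu)\delta K}-1)/p\to\infty$ for small $\nu$, and Theorem 4.1(i) applies. ∎
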